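# Random Relaxation Makes the Self-Adaptive Step-Size Nearly Optimal for Affine Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive step-size for split feasibility problems contains free parameters $\rho_n\in(0,4)$. We show that these parameters alone can accelerate the method when the spaces are Hilbert spaces and the sets are affine. We construct one random sequence $\{\rho_n\}\subset[1,3]$, independent of the problem. With it, the self-adaptive gradient method for the proximity function of any consistent affine problem first reaches normalized residual $\varepsilon$ after at most $\varepsilon^{-1-o(1)}$ expected steps, in any dimension. In the worst case, constant parameters need order $\varepsilon^{-2}$ steps, and no step-sizes do better than order $\varepsilon^{-1}$. The method uses no momentum and no estimate of the operator norm. The same sequence gives a backward error bound for inconsistent affine problems and accelerates Cauchy's steepest descent on quadratics. The analysis assumes exact arithmetic, and the constants are very large.

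**Keywords** Split feasibility problem · Self-adaptive method · Relaxation · Acceleration · Steepest descent

**Mathematics Subject Classification** 47J25 · 65F10 · 65J10 · 90C25

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Given nonempty closed convex sets $C_1,\dots,C_M\subset H_1$ and $Q_1,\dots,Q_N\subset H_2$, the *multiple-set split feasibility problem* of Censor et al. [6] is to

$$\text{find } x^*\in\bigcap_{i=1}^M C_i\ \text{ such that }\ Ax^*\in\bigcap_{j=1}^N Q_j. \tag{1.1}$$

Its solution set is denoted by $\Omega$. For $M=N=1$ this is the split feasibility problem [5], and Byrne's CQ algorithm [3] reads

$$x_{n+1}=P_C(x_n-\tau_n\nabla f(x_n)),\qquad f(x)=\tfrac12\|(I-P_Q)Ax\|^2,$$

with $0<\tau_n<2/\|A\|^2$. To avoid computing $\|A\|$, López et al. [13] introduced the step-size

$$\tau_n=\frac{\rho_n f(x_n)}{\|\nabla f(x_n)\|^2},\qquad 0<\rho_n<4. \tag{1.2}$$

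Sunthrayuth and Tuyen [19] combined this rule with an anchor and extended it to (1.1) in Banach spaces. Their result contains the following statement.

**Theorem 1.1** ([19, Corollary 3.5]). *Let $M=N=1$, $\Omega\neq\emptyset$ and $u\in H_1$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\rho_n(4-\rho_n)>0$. Then the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)P_C(x_n-\tau_n\nabla f(x_n))$, with step-size (1.2), converges strongly to $P_\Omega u$.*

These results, like those of [4] for related extrapolated steps, only restrict the range of the relaxation parameters. Two questions arise.

1. Can the $\rho_n$ be chosen in advance, without seeing the problem, so as to improve the order of convergence?
2. Can the same choice give a guarantee when $\Omega=\emptyset$, although (1.2) is designed for the case $\min f=0$?

We answer both questions affirmatively for closed affine sets. We apply (1.2) to the proximity function

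$$f(x)=\frac12\sum_{i=1}^M\|(I-P_{C_i})x\|^2+\frac12\sum_{j=1}^N\|(I-P_{Q_j})Ax\|^2. \tag{1.3}$$

For affine sets, $f(x)=\frac12\|Bx-b\|^2$, where $B$ maps $H_1$ into a product Hilbert space and $\|B\|^2\le M+N\|A\|^2$. The gradient method becomes

$$x_{n+1}=x_n-\tau_nB^*r_n,\qquad r_n=Bx_n-b,\qquad \tau_n=\frac{\rho_n}{2}\,\frac{\|r_n\|^2}{\|B^*r_n\|^2}, \tag{1.4}$$

with $\tau_n=0$ if $B^*r_n=0$. The value $\rho_n=1$ gives Polyak's step [16], and $\rho_n=2$ gives Fridman's minimal error method [8].

Gradient steps can be accelerated by Chebyshev step-sizes [21] or by random step-sizes based on the arcsine law [2,12]. These require spectral bounds. Other accelerated methods estimate the spectrum during the run [17], or use momentum, as conjugate gradients do [9]. In (1.4), by contrast, the next point depends only on the current point and on a number fixed in advance. Experiments show that relaxation can greatly speed up the closely related method of steepest descent [11,18,20]. We know of no earlier dimension-free accelerated bound for problem-independent relaxation parameters.

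Theorem 3.1 gives such a bound, with the optimal exponent. The proof first concentrates the spectral measure of the residual near $0$ and near one unknown positive point. The mass near that point then serves as a unit of scale. It lets predetermined values of $\rho_n$ produce Chebyshev step-sizes, which in turn concentrate the measure further. Section 4 gives the lower bounds.

## 2 Preliminaries

A *state* is a nonzero finite positive Borel measure $\sigma$ with compact support in $[0,\infty)$. Its mass is $m=\int d\sigma$ and its mean is $a=m^{-1}\int\lambda\,d\sigma$. If $a>0$, a *step with parameter* $\rho\in[1,3]$ replaces $\sigma$ by

$$d\sigma'=(1-\lambda/s)^2\,d\sigma,\qquad s=2a/\rho. \tag{2.1}$$

We call $s$ the *root* of the step. Primes denote quantities after a step. The rule (2.1) commutes with dilations of the $\lambda$-axis.

In (1.4) we may scale $B$ and $b$ so that $\|B\|=1$. Let $\sigma_n$ be the spectral measure of $BB^*$ at the vector $r_n/\|r_0\|$. Since $r_{n+1}=(I-\tau_nBB^*)r_n$, these measures on $[0,1]$ obey (2.1), and

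$$m_n=\|r_n\|^2/\|r_0\|^2,\qquad a_n=\|B^*r_n\|^2/\|r_n\|^2. \tag{2.2}$$

**Lemma 2.1.** *Let $\sigma_0$ be a state on $[0,1]$ with $m_0=1$, and let $R\ge1$. If $a_k>R^{-2}$ for all $k<n$, then $m_n\le100R^2$.*

*Proof.* Put $\delta=1/(8R^2)$ and $V_k=\int(\lambda+\delta)^{-1}d\sigma_k$. For $k<n$ we have $\tau_k=1/s_k\le\frac32R^2$, so the mass of $[0,R^{-2}]$ never increases. Hence $\delta V_k\le1+m_k/8$. Expanding the square in (2.1) gives

$$V_{k+1}\le V_k-2\tau_km_k+2\tau_k\delta V_k+\tau_k^2a_km_k\le V_k-\tau_k(m_k/4-2).$$

If $m_k\ge8$, then $V_{k+1}\le V_k$. Otherwise $V_{k+1}\le 8/\delta+2\tau_k\le67R^2$. Since $V_0\le8R^2$, we get $m_n\le(1+\delta)V_n\le100R^2$. ∎

The next lemma is a quantitative version, for $\rho=3$, of Akaike's monotonicity argument [1]. Functionals of this form are used for relaxed steepest descent in [11].

**Lemma 2.2.** *Consider steps with $\rho=3$ from states on $[0,1]$ with positive means. Then $q=m'/m\ge\frac14$. Write*

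$$q=\tfrac14+\tfrac34\tan^2\varphi,\quad 0\le\varphi<\pi/2,\qquad \Phi=(q+\tfrac12)s^2.$$

*Then $a^2/3\le\Phi\le1$ and $\log\Phi'-\log\Phi\ge(\varphi'-\varphi)^2$.*

*Proof.* Expansion gives $\Phi=m^{-1}\int\lambda^2d\sigma-\frac23a^2$, which proves the bounds on $\Phi$ and $q$. In $L_2(\sigma)$ put $f_0=1$, $f_1=1-\lambda/s$ and $f_2=(1-\lambda/s')f_1$. Then

$$\langle f_0,f_1\rangle=-\frac m2,\qquad\langle f_1,f_2\rangle=-\frac{m'}2,\qquad\langle f_0,f_2\rangle=-\frac m2+\frac s{s'}\Big(\frac m2+m'\Big).$$

The Cauchy–Schwarz inequality for $f_0+f_1/(2q)$ and $f_2+f_1/2$ yields

$$\frac s{s'}\Big(q+\frac12\Big)-\frac34\le\frac34\tan\varphi\tan\varphi'.$$

As $q+\frac12=\frac34\sec^2\varphi$, this gives $\Phi\le\Phi'\cos^2(\varphi'-\varphi)$. Finally, $-\log\cos^2t\ge t^2$ for $|t|<\pi/2$. ∎

For a positive integer $K$ put

$$z_i=\sin\frac{i\pi}{2K+1}\quad(1\le|i|\le K),\qquad S=\sum_{1\le|i|\le K}z_i^{-2}=\frac43K(K+1).$$

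**Lemma 2.3.** *Let $\tilde z_i=z_i+O(K^{-8})$ be real numbers and $P(z)=\prod_{1\le|i|\le K}(1-z/\tilde z_i)^2$. For large $K$ and $|z|\le1/K$,*

$$-Sz^2-O(K^4z^4+K^{-6}|z|)\le\log P(z)\le-Sz^2+O(K^{-6}|z|). \tag{2.3}$$

*Moreover, $P(z)\le e^{-1/20}$ for $1/(5K)\le|z|\le1$.*

*Proof.* Let $p(z)=\prod_{i=1}^K(1-z^2/z_i^2)$. We have $z_1\ge3/(2K)$ and $\sum z_i^{-4}=O(K^4)$. Hence $-Sz^2-O(K^4z^4)\le\log p(z)^2\le-Sz^2$ for $|z|\le1/K$. Perturbing the roots changes this logarithm by $O(K^{-8}S|z|)$. This proves (2.3), and also the last assertion for $|z|\le1/K$.

Next, $p(\sin t)=\sin((2K+1)t)/((2K+1)\sin t)$. Thus $|p|\le1$ on $[-1,1]$, and $|p(z)|\le\frac12$ for $1/K\le|z|\le1$. For such $z$ put $z'=z+\sqrt{-1}\,K^{-3}$. Then

$$|\tilde z_i-z|\le(1+O(K^{-5}))|z_i-z'|,\qquad \tilde z_i/z_i=1+O(K^{-7}).$$

So $P(z)\le(1+o(1))|p(z')|^2$. Markov's inequality gives $|p^{(k)}(z)|\le(2K)^{2k}$, whence $|p(z')-p(z)|\le e^{4/K}-1$. Therefore $P(z)\le\frac14+o(1)$. ∎

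**Lemma 2.4.** *Let $\nu$ be a probability measure on a closed interval $I$ of length $2\xi$, and let $\alpha\ge1$ and $\zeta,\Gamma>0$. Let $\nu^h$ be the probability measure proportional to $e^{\alpha h\lambda}\nu$. For all but at most $4\lceil\Gamma/\zeta\rceil\xi/\zeta$ integers $h$, there is an interval of length $3\zeta$, centred in $I$, whose complement has $\nu^h$-measure at most $2e^{-\Gamma}$.*

*Proof.* The mean $u(h)$ of $\nu^h$ is nondecreasing and lies in $I$. With $k=\lceil\Gamma/\zeta\rceil$, we have $\sum_{h\in\mathbb Z}(u(h+k)-u(h-k))\le4k\xi$. So $u(h+k)-u(h-k)\le\zeta$ outside the stated number of exceptions. Also,

$$\log\int e^{\alpha k\lambda}d\nu^h=\alpha\int_h^{h+k}u(t)\,dt\le\alpha k\,u(h+k).$$

Hence $\nu^h\{\lambda>u(h+k)+\zeta\}\le e^{-\Gamma}$. The same bound holds for $\{\lambda<u(h-k)-\zeta\}$. ∎

## 3 Main Result

We first define the relaxation parameters. For an integer $J\ge2$ and $1\le j\le J$, put

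$$K=J^{20J},\quad L=J^3,\quad R=K^J,\qquad d_j=K^{-8-j},\quad n_j=K^{21}(KL^3)^{J-j}.$$

Write $[3]^h$ for a run of $h$ parameters equal to $3$. The *block* $\mathcal B_j$ is the concatenation, in increasing order of $i$, of the $2K$ strings

$$[3]^L,\quad\frac{3}{2(1+\eta)},\quad[3]^L,\qquad\text{where }\eta=Kd_jz_i,\quad 1\le|i|\le K. \tag{3.1}$$

Choose $h_0,\dots,h_J$ independently, with $h_0$ uniform on $\{1,\dots,K^{J+132}\}$ and $h_j$ uniform on $\{1,\dots,K^{20+j}\}$ for $j\ge1$. A *word of type $J$* is the string

$$[3]^{h_0},\quad\mathcal B_1^{\,n_1},[3]^{h_1},\quad\dots,\quad\mathcal B_J^{\,n_J},[3]^{h_J}.$$

We call $[3]^{h_0}$ the *opening run*. *Level $j$* consists of $n_j$ copies of $\mathcal B_j$ followed by the *closing run* $[3]^{h_j}$. Since $L^{3J}\le K^{1/2}$, the levels have total length at most $K^{J+22}$.

Let $\{\rho_n\}_{n\ge0}$ be a concatenation of independent words. Each has type $J\ge2$ with probability $p_J$ proportional to $J^{-2}K^{-J-132}$. The mean length of a word is finite, and $1\le\rho_n\le3$ for all $n$.

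**Theorem 3.1.** *Let $B\ne0$ be a bounded linear operator between real Hilbert spaces, and fix $b$ and $x_0$. Let $\{x_n\}$ be generated by (1.4) with the random sequence above. For $0<\varepsilon\le1/16$ define*

$$T_\varepsilon=\min\{n:\ \|r_n\|\le\varepsilon\|r_0\|\ \text{ or }\ \|B^*r_n\|\le\varepsilon\|B\|\|r_n\|\}.$$

*(a) There is an absolute constant $c_0$ such that*

$$\mathbb E\,T_\varepsilon\le\Lambda(\varepsilon):=\frac1\varepsilon\exp\Big(c_0\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$

*(b) Suppose that $Bx=b$ is solvable, and let $x^*$ be the solution nearest to $x_0$. For every realization, $\|x_n-x^*\|$ is nonincreasing and tends to $0$. Almost surely,*

$$\|r_{T_\varepsilon}\|\le\varepsilon\|B\|\|x_0-x^*\|,$$

*and $\min_{k\le n}\|r_k\|=O(n^{-1+\delta})$ for every $\delta>0$.*

*(c) Suppose in addition that $\|B\|^2\|x\|^2\le\kappa\|Bx\|^2$ on $(\ker B)^\perp$. For $0<\delta<1$, the expected number of steps until $\|x_n-x^*\|\le\delta\|x_0-x^*\|$ is at most*

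$$\Lambda\big(1/(16\sqrt\kappa)\big)\lceil\log_{16}(1/\delta)\rceil.$$

*The first factor is $\kappa^{1/2+o(1)}$ as $\kappa\to\infty$.*

For a given $J$, call a state on $[0,1]$ *active* if $a>R^{-2}$ and $R^{-2}<m\le100R^2$. The theorem rests on the following statement.

**Proposition 3.2.** *There is an absolute constant $J_0$ with the following property. If $J\ge J_0$ and a word of type $J$ is applied to any state on $[0,1]$, then the probability that all the states visited are active is at most $1/2$.*

*Proof.* All asymptotic notation refers to $J\to\infty$, with absolute constants. Note that $\log R=o(L)$ and $L=K^{o(1)}$. In particular, a step from an active state multiplies the measure pointwise by at most $(3R^2/2)^2\le e^L$.

We shall declare certain values of each $h_j$ *exceptional*, depending only on the initial state and the earlier choices. We then assume that no exceptional value occurs and that every state visited is active, and derive a contradiction.

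**Step 1. The opening run.** Consider the trajectory with all parameters equal to $3$. Let $H\le K^{J+132}$ be the largest index such that $\sigma_0,\dots,\sigma_H$ are active. Put $\ell=K^{J+50}$. Call $h\le H$ exceptional unless

$$\ell\le h\le H-\ell\quad\text{and}\quad\log\Phi_{h+\ell}-\log\Phi_{h-\ell}\le K^{-81}. \tag{3.2}$$

By Lemma 2.2, $\log\Phi_k$ is nondecreasing, with total increase at most $\log(3R^4)$. Thus there are $O(\ell LK^{81})$ exceptional values, and their probability is $O(L/K)$. Under our assumptions, $h=h_0$ satisfies (3.2).

Every $k\in[h-\ell,h+\ell)$ belongs to a string of $K^{27}$ consecutive indices in that interval. On this string, $\varphi$ varies by at most $K^{-27}$, by Lemma 2.2 and the Cauchy–Schwarz inequality. The average of $\log q$ on the string is $O(LK^{-27})$, because the states are active. Now $\log q$ is an increasing function of $\varphi$ with a simple zero at $\pi/4$. Hence $q_k=1+O(LK^{-27})$. The definition of $\Phi$ then gives

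$$s_k=s_h(1+O(LK^{-27})).$$

Dilate the $\lambda$-axis so that $s_h=\frac12$, and keep this unit for the rest of the proof. Then $a_h=\frac34$, all states are supported in $[0,R^2]$, and active states satisfy

$$a>\tfrac34R^{-2}. \tag{3.3}$$

Put $\zeta_0=K^{-26}$. For the indices above, $|1-\lambda/s_k|\le1-\zeta_0$ on $[\zeta_0,1-\zeta_0]$, while $|1-\lambda/s_k|\ge1+\zeta_0$ for $\lambda\ge1+\zeta_0$. Let $D_0$ be the complement of $[0,\zeta_0]\cup[1-\zeta_0,1+\zeta_0]$. The mass bounds at times $h-\ell$ and $h+\ell$ yield

$$\sigma_h(D_0)\le100R^2\big((1-\zeta_0)^{2\ell}+(1+\zeta_0)^{-2\ell}\big)\le\exp(-K^{J+24}). \tag{3.4}$$

**Step 2. The induction over levels.** Call the restrictions of a state to $\lambda<\frac12$ and to $\lambda\ge\frac12$ its *lower* and *upper parts*. Let $w$ be the upper mass divided by the lower mass. Let $\mu$ and $v$ be the mean and variance of the normalized upper part.

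At level $j$ write $d=d_j$ and $\xi=\xi_j=K^{-4}d_j$. Given a centre $c=c_j$, put

$$I=[c-\xi,c+\xi],\qquad G=[0,\xi^2]\cup I,\qquad U=[c-Kd/2,\,c+Kd/2],$$

$$Y_j=[0,K^2d^2]\cup U,\qquad Y_j'=[0,d^2]\cup[c-d/4,\,c+d/4],\qquad D_j=Y_j\setminus Y_j'.$$

We construct centres with $c_1=1$ and $|c_{j+1}-c_j|\le\xi_j$, and prove the following statements in chronological order.

- **(H$_j$)** At the start of level $j$, we have $2\le w\le4$, and the mass outside $[0,\xi^2]\cup[c-\frac{\xi}{2K},c+\frac{\xi}{2K}]$ is at most $e^{-K^3/2}$.
- **(A$_j$)** After the last block of level $j$, we have $\sigma(D_j)\le e^{-n_j/40}$.
- **(B$_j$)** Every root in the closing run of level $j$ equals $c_j/2+O(\xi_j)$.

Statement (H$_1$) follows from (3.4) and $a_h=\frac34$.

We claim that once (3.4) or (A$_i$) has been established, the corresponding set satisfies

$$\sigma(D_i)\le e^{-K^4}\quad\text{at all later times}. \tag{3.5}$$

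For $D_0$, the total later amplification is at most $\exp(LK^{J+22})$. For $i\ge1$, the later blocks contain $O(n_i/L^2)$ steps, so they amplify by $\exp(O(n_i/L))$. By the statements (B$_j$), a step in a closing run of level $j\ge i$ amplifies on $Y_i$ by at most $1+O(Kd_i)$. All such steps together contribute $\exp(O(K^{13+J-i}))$. Both exponents are $o(n_i)$, which proves (3.5). At any given time this argument uses (B$_j$) only for steps already taken, so it is not circular.

The complement of $D_0$ lies in $Y_1$, and $Y_i'\subset Y_{i+1}$. Therefore

$$Y_j^c\subset D_0\cup\dots\cup D_{j-1},\qquad (Y_j')^c\subset D_0\cup\dots\cup D_j. \tag{3.6}$$

**Step 3. The roots in one block.** Call a state *regular* if $\sigma(G^c)\le e^{-K}$ and $e^{-L}\le w\le e^L$. For such a state, $G^c$ contributes at most $e^{-K+O(L)}$ to each normalized moment used below. Direct calculation gives $v=O(\xi^2)$ and

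$$a=\frac{w\mu}{1+w}+O(\xi^2),\qquad w'=w\,\frac{(s-\mu)^2+v}{s^2}\Big(1+O\Big(\frac{\xi^2}s\Big)\Big),\qquad\mu'=\mu+O\Big(\frac{\xi^2}{|s-\mu|}\Big). \tag{3.7}$$

The last two formulas require $s\ge K\xi^2$ and $|s-\mu|\ge K\xi$. These conditions hold for all the roots below.

Suppose that a block of level $j$ starts with

$$2\le w\le4,\qquad\sigma(G^c)\le e^{-K^2}. \tag{3.8}$$

The block has $O(KL)$ steps, so $\sigma(G^c)\le e^{-K}$ throughout it. The following calculations show that $w$ also stays in the regular range.

If $\rho=3$ and $w\ge2$, then (3.7) gives $s\in[0.4,0.7]$ and

$$w'=\frac{(w+3)^2}{4w}(1+O(\xi^2)),\qquad w'\ge2,\qquad|w'-3|\le\tfrac12|w-3|+O(\xi^2). \tag{3.9}$$

Up to the error term, $\sqrt w$ follows Heron's iteration for $\sqrt3$.

Consider one string (3.1), noting that $d\le|\eta|\le K^{-8}$. After its first $L$ steps we have $w=3+O(\xi^2)$, and hence $a=\frac34\mu+O(\xi^2)$. The middle step therefore has root

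$$s=\mu(1+\eta)+O(\xi^2). \tag{3.10}$$

It nearly removes the upper part. Since $\xi^2/\eta^2\le K^{-8}$, the next state satisfies

$$w=3\eta^2(1+O(K^{-8})),\qquad a=3\eta^2(1+O(K^{-8})). \tag{3.11}$$

The following step, which we call *long*, thus has root

$$s=2\eta^2(1+O(K^{-8})). \tag{3.12}$$

It produces $w=(\frac34+o(1))\eta^{-2}$. By (3.9), the remaining $L-1$ steps restore $w=3+O(\xi^2)$.

By (3.7), $\mu$ moves by $O(K\xi^2/d)$ during the entire block. From now on, let $\mu$ denote its value at the start of the block. The $2K$ middle roots are then

$$\mu+\mu Kd\,(z_i+O(K^{-8})),\qquad1\le|i|\le K. \tag{3.13}$$

**Step 4. The effect of one block.** On $[0,K^2d^2]$, every step that is not long multiplies the measure by at most $1$. Put $z=\sqrt{\lambda/2}/(Kd)$. By (3.12), the long steps with $\eta>0$ together give a polynomial $P(z)$ as in Lemma 2.3, and so do those with $\eta<0$. Hence the block multiplies the measure by at most

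$$\exp(-K^{-10})\ \text{ on }[\xi^2/K^2,K^2d^2],\qquad e^{-1/10}\ \text{ on }[d^2,K^2d^2]. \tag{3.14}$$

On $U$, the multiplier is a constant times $g(\lambda)=\prod_s\big((s-\lambda)/(s-\mu)\big)^2$, where $s$ runs over the roots in the block. All roots other than (3.13) are at most $0.7$. Writing $y=\lambda-\mu$, we obtain

$$g(\lambda)=P\Big(\frac{y}{\mu Kd}\Big)\exp(O(KL|y|)),$$

with $P$ as in Lemma 2.3. Put $\beta=S/(cKd)^2$, so that $\beta d^2\to\frac43$. Since $KLd\le K^{-7}$ and $\mu=c+O(\xi)$, the lemma gives

$$-\beta y^2-O\Big(\frac{y^4}{d^4}+K^{-7}\frac{|y|}d\Big)\le\log g\le-\beta y^2+O\Big(K^{-7}\frac{|y|}d\Big)\qquad(|y|\le d/2), \tag{3.15}$$

and

$$g\le e^{-1/25}\qquad\text{on }U\setminus Y_j'. \tag{3.16}$$

Let $\hat\lambda$ be the point of $I$ nearest to $\lambda$. Let $u\in I$ be the mean of $\hat\lambda$ under the normalized restriction to $U$ of the state at the start of the block. Then $|u-\mu|\le e^{-K}$ and $|\hat\lambda-u|\le\min\{|\lambda-u|,2\xi\}$.

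The upper bound in (3.15) decreases in $|y|$ for $|y|\ge\xi$. Consequently (3.15) and (3.16) imply

$$g\le e^{\gamma-\beta(\hat\lambda-u)^2}\ \text{ on }U,\qquad g\ge e^{-\gamma-\beta(\hat\lambda-u)^2}\ \text{ on }I, \tag{3.17}$$

where $\gamma$ is a sufficiently large absolute multiple of $K^{-11}$.

**Step 5. Repeating the block.** The Gaussian factor in (3.17) is centred at a moving mean. We show that this mean cannot drift far.

Let $\nu_t$ be the normalized restriction of the state to $U$ after $t$ blocks. Let $u_t$ and $v_t$ be the mean and variance of $\hat\lambda$ under $\nu_t$. By (H$_j$), condition (3.8) holds for the first block, and

$$v_0\le(\xi/K)^2,\qquad |u_0-c|\le\xi/K.$$

Suppose that (3.8) held at the start of each of the first $t\ge1$ blocks. For $k<t$, the lower bound in (3.17) and Jensen's inequality give

$$\int g_k\,d\nu_k\ge e^{-\gamma-\beta v_k}-\nu_k(I^c)\ge e^{-2\gamma-\beta v_k}. \tag{3.18}$$

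Let $\bar u_t$ and $\bar v_t$ be the averages of $u_k$ and $v_k$ over $k<t$. Put $\gamma'=3\gamma/\beta=O(K^{-3}\xi^2)$. Since $\sum_{k<t}(\hat\lambda-u_k)^2\ge t(\hat\lambda-\bar u_t)^2$, we get

$$\frac{d\nu_t}{d\nu_0}\le\exp\Big(\beta t\big[\bar v_t+\gamma'-(\hat\lambda-\bar u_t)^2\big]\Big). \tag{3.19}$$

The relative entropy $\int\log(d\nu_t/d\nu_0)\,d\nu_t$ is nonnegative. Therefore

$$v_t+(u_t-\bar u_t)^2\le\bar v_t+\gamma'.$$

This inequality also holds at all earlier positive times. It implies

$$\bar v_{t+1}\le\bar v_t+\frac{\gamma'}{t+1},\qquad|\bar u_{t+1}-\bar u_t|\le\frac{\sqrt{\bar v_t+\gamma'}}{t+1}.$$

Summing and using $\log n_j\le L$, we find

$$\bar v_t+\gamma'\le2(\xi/K)^2,\qquad |\bar u_t-c|=O(L\xi/K).$$

Outside $I$ we have $|\hat\lambda-c|=\xi$. So (3.19) gives

$$\nu_t(U\setminus I)\le\exp(-tK^{-8}/2)\,\nu_0(U\setminus I). \tag{3.20}$$

We can now bound $\sigma(G^c)$ after $t$ blocks. Use (3.20) on $U\setminus I$, (3.14) on $[\xi^2,K^2d^2]$, and (3.5)–(3.6) outside $Y_j$. Together with (H$_j$), they give

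$$\sigma(G^c)\le O(R^4)e^{-K^3/2}+Je^{-K^4}\le e^{-K^2}.$$

Also $w=3+O(\xi^2)$ by Step 3. Thus (3.8) holds again, and the estimates are valid for all $t\le n_j$.

By (3.16) and (3.18), each block reduces the $\nu_t$-measure of $U\setminus Y_j'$ by a factor of at least $e^{1/30}$. Together with (3.14), this proves (A$_j$).

**Step 6. The closing run.** This run starts with $w=3+O(\xi^2)$. While the states are regular, (3.9) preserves this relation, and each root equals $c/2+O(\xi)$. We check regularity by induction over the steps.

- The set $(Y_j')^c$ has mass at most $(J+1)e^{-K^4}$, by (3.5) and (3.6).
- The interval $[\xi^2/K^2,d^2]$ starts with mass at most $100R^2e^{-K^{11}}$, by (3.14). Its mass does not increase.
- The set $[c-d/4,c+d/4]\setminus I$ starts with mass at most $100R^2e^{-K^{13}/2}$, by (3.20). It is amplified by at most $\exp(O(dK^{20+j}))=\exp(O(K^{12}))$.

Thus, throughout the run,

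$$\sigma\big(([0,\xi^2/K^2]\cup I)^c\big)\le(J+3)e^{-K^4}. \tag{3.21}$$

This proves regularity and (B$_j$).

For $\lambda\in I$, each root of the run satisfies

$$\log(\lambda-s)^2=\log(c-s)^2+\frac4c(\lambda-c)+O(\xi^2).$$

The errors sum to $O(K^{20+j}\xi^2)=o(1)$. Let $\nu$ be the normalized restriction to $I$ at the start of the run. After $h$ steps, the normalized restriction to $I$ is therefore at most $2\nu^h$, in the notation of Lemma 2.4 with $\alpha=4/c$.

Apply that lemma with $\zeta=\xi/(3K^2)$ and $\Gamma=K^3$, and declare its excluded values of $h$ exceptional. There are $O(K^7/\xi)=O(K^{19+j})$ of them, so their conditional probability is $O(1/K)$. For any other value, let $c_{j+1}\in I$ be the centre supplied by the lemma. Since $\xi_{j+1}=\xi/K$, the lemma and (3.21) give (H$_{j+1}$).

**Step 7. Conclusion.** The induction reaches level $J$, where $|\eta|\le K^{-7}/R$. After the first middle step of that level, (3.11) gives $a\le4K^{-14}R^{-2}$. This contradicts (3.3).

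Hence all states can be active only if an exceptional value occurs. That event has probability $O((L+J)/K)$, which is at most $\frac12$ for large $J$. ∎

*Proof of Theorem 3.1.* (a) We may assume that $r_0\ne0$ and $\|B\|=1$. Choose the least $J\ge J_0$ with $R=J^{20J^2}\ge1/\varepsilon$. By (2.2) and Lemma 2.1, every state before time $T_\varepsilon$ is active.

By Proposition 3.2, each new word reaches $T_\varepsilon$ with conditional probability at least $p_J/2$. The number of words needed is thus a stopping time with mean at most $2/p_J$. By Wald's identity, their expected total length is

$$O(1/p_J)=O(J^2K^{132}R).$$

If $J=J_0$, this is an absolute constant. Otherwise minimality gives $(J-1)^{20(J-1)^2}<1/\varepsilon$. Hence $R\le\varepsilon^{-1}e^{O(J\log J)}$ and

$$J\log J=O\Big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$

This proves (a). It also shows that $\Lambda(\varepsilon)$ bounds the expected time to the end of the word in which $T_\varepsilon$ occurs.

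(b) Put $e_n=x_n-x^*\in(\ker B)^\perp$. Then

$$\|e_{n+1}\|^2=\|e_n\|^2-(2-\rho_n/2)\tau_n\|r_n\|^2.$$

So $\|e_n\|$ is nonincreasing and $\sum\tau_n\|r_n\|^2<\infty$. Since $\tau_n\ge1/(2\|B\|^2)$ unless $r_n=0$, we have $r_n\to0$.

For strong convergence we use the standard argument of [10]. Given $l<l'$, choose $k\in[l,l']$ minimizing $\|r_k\|$. For $j\in\{l,l'\}$,

$$|\langle e_j-e_k,e_k\rangle|\le\sum_{i=l}^{l'-1}\tau_i\|r_i\|\|r_k\|\le\sum_{i\ge l}\tau_i\|r_i\|^2.$$

Hence $\|e_j-e_k\|^2=\|e_j\|^2-\|e_k\|^2-2\langle e_j-e_k,e_k\rangle$ tends to $0$ as $l\to\infty$. Thus $\{e_n\}$ is Cauchy. Its limit lies in $\ker B\cap(\ker B)^\perp=\{0\}$.

We have $\|r_0\|\le\|B\|\|e_0\|$ and $\|r_n\|^2\le\|B^*r_n\|\|e_0\|$. So either stopping condition implies $\|r_n\|\le\varepsilon\|B\|\|e_0\|$. By (a), Markov's inequality and the Borel–Cantelli lemma, almost surely $T_{2^{-i}}\le i^2\Lambda(2^{-i})$ for all large $i$. This gives the stated rate.

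(c) Take $\varepsilon=1/(16\sqrt\kappa)$. By (b), $\|e_n\|\le\|e_0\|/16$ at time $T_\varepsilon$ and at all later times. At the end of the current word, the remaining parameters form an independent copy of the original sequence. Repeat the argument $\lceil\log_{16}(1/\delta)\rceil$ times. ∎

**Remark 3.3.**

(i) Part (a) does not require solvability. Its second stopping condition is the usual least-squares test of [15]. If it holds and $r_n\ne0$, then $x_n$ is an exact least-squares solution for the operator
$$\tilde Bx=Bx-\langle Bx,r_n\rangle r_n/\|r_n\|^2,$$
which satisfies $\|\tilde B-B\|\le\varepsilon\|B\|$.

(ii) Every realization of $\{\rho_n\}$ is admissible in Theorem 1.1. The anchored method therefore remains strongly convergent for general convex sets. No acceleration is claimed for that method.

(iii) Concentrating a measure by Gaussian factors and linear tilts, as in Steps 5 and 6, is related to Eldan's stochastic localization [7]. No result of that theory is used.

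(iv) The residual bound concerns the best iterate, since long steps temporarily increase the residual. The proof relies on exact arithmetic, and the words are far too long for computation. We do not know whether deterministic parameters, or independent identically distributed ones, can give the same exponent.

**Corollary 3.4.** *Let the sets in (1.1) be closed affine subspaces with $\Omega\ne\emptyset$, and let $f$ be given by (1.3). Let $x_{n+1}=x_n-\tau_n\nabla f(x_n)$, with step-size (1.2) and the random parameters above. Then $x_n\to P_\Omega x_0$ strongly. For $0<\varepsilon\le1/16$, the expected number of steps until*

$$f(x_n)\le\tfrac12\varepsilon^2(M+N\|A\|^2)\operatorname{dist}(x_0,\Omega)^2$$

*first holds is at most $\Lambda(\varepsilon)$.*

*Proof.* Apply Theorem 3.1 to the representation $f(x)=\frac12\|Bx-b\|^2$. The case $B=0$ is trivial. ∎

**Corollary 3.5.** *Let $F(x)=\frac12\langle Wx,x\rangle-\langle b,x\rangle$, where $W$ is a bounded, positive and invertible self-adjoint operator with condition number $\kappa$. Consider relaxed steepest descent,*

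$$x_{n+1}=x_n-\frac{\rho_n}2\,\frac{\|g_n\|^2}{\langle Wg_n,g_n\rangle}\,g_n,\qquad g_n=\nabla F(x_n),$$

*with the random parameters above. Then $F(x_n)$ is nonincreasing. For $0<\delta<1$, the gap $F(x_n)-\min F$ falls to at most $\delta$ times its initial value within $\kappa^{1/2+o(1)}\lceil\log(1/\delta)\rceil$ expected steps. Here $o(1)$ refers to $\kappa\to\infty$ and is uniform in all the other data.*

*Proof.* The points $y_n=W^{1/2}x_n$ satisfy (1.4) with $B=W^{1/2}$, and $\|y_n-y^*\|^2=2(F(x_n)-\min F)$. Apply Theorem 3.1(b) and (c). ∎

## 4 Examples

The two examples below are classical in form (see [11,14]). They show that Theorem 3.1 improves on every constant parameter and that its exponent is optimal.

### 4.1 Constant Parameters

**Example 4.1.** Fix $\rho_k=\rho\in(0,4)$. For large $n$, take $B=\operatorname{diag}(n^{-1/2},1)$ and $b=0$. The number $a=\rho(1+1/n)/4$ lies in $(1/n,1)$, so we can choose $x_0$ with $a_0=a$. Then $\tau_0=2/(1+1/n)$, and the two residual coordinates are multiplied by $\pm(n-1)/(n+1)$. The mean is unchanged, so the same happens at every step. For all $k\le n$,

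$$\|r_k\|\ge\Big(\frac{n-1}{n+1}\Big)^n\|r_0\|\ge\frac{\|B\|\|x_0-x^*\|}{9\sqrt n}.$$

Thus every constant parameter needs order $\varepsilon^{-2}$ steps in the worst case.

### 4.2 Arbitrary Step-Sizes

**Example 4.2.** Let $\mathbf e_1,\dots,\mathbf e_{n+1}$ be the standard basis of $\mathbb R^{n+1}$. Put

$$B\mathbf e_k=\tfrac12(\mathbf e_k-\mathbf e_{k+1})\quad(k\le n),\qquad B\mathbf e_{n+1}=\tfrac12\mathbf e_{n+1},\qquad b=\tfrac12\mathbf e_1,\qquad x_0=0.$$

Then $\|B\|\le1$ and $x^*=\sum_k\mathbf e_k$. For any step-sizes, $x_k\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. For $k\le n$, the coordinates of $r_k$ therefore sum to $-\frac12$, and

$$\|r_k\|\ge\frac1{2\sqrt{n+1}}\ge\frac{\|B\|\|x_0-x^*\|}{2(n+1)}.$$

Hence even step-sizes chosen with full knowledge of the problem need order $\varepsilon^{-1}$ steps in the worst case.
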